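# Polynomial smoothed conditioning of global solutions and Lagrange multipliers in inequality-constrained nonconvex programming

Claude

*Autonomous unpublished manuscript*

A smooth nonconvex program with inequality constraints and uniformly bounded feasible sets is perturbed by adding small independent random affine functions to its objective and its constraints. We prove that with high probability the perturbed problem, if feasible, is well conditioned at its global solution. Linear independence, strict complementarity and global quadratic growth hold, and the quadratic augmented Lagrangian has a saddlepoint. All constants are polynomial in the dimensions, the bounds on the data, and the reciprocals of the noise level and the failure probability. The multipliers then give the gradient of the optimal value function throughout a ball of inverse polynomial radius. With equality constraints the same conclusions hold, outside an event of small probability, whenever the perturbed problem is calm with polynomial modulus. Under that hypothesis, if the number of inequalities is fixed, only the costs and right-hand sides need be perturbed.

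*Key words:* Lagrange Multipliers, Marginal Values, Calmness, Augmented Lagrangians, Smoothed Analysis.

## 1. Introduction

We consider the following problems, indexed by $\omega=(u,v,A)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^{m\times n}$:

$$
(\mathrm P_\omega)\qquad
\begin{array}{l}
\text{minimize}\quad f(x)=f_0(x)+v\cdot x\quad\text{over } x\in D\text{ subject to}\\[3pt]
g_i(x)=f_i(x)+(Ax)_i+u_i\ \begin{cases}\le 0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}
\end{array}
$$

The set $D$ is compact and the functions $f_i$ are smooth. Neither convexity nor a constraint qualification is assumed. The global optimal value is denoted by $p(\omega)$, and is $+\infty$ when there is no feasible point.

Rockafellar [12] sought a duality between Lagrange multipliers and the differential properties of $p$ that would reach beyond convex programming. He estimated the subgradients of $p$ by the multipliers at global solutions. He showed that a constraint qualification implies calmness, and that calmness implies the existence of multipliers. In the smooth case he deduced that a unique solution with a unique multiplier makes $p$ strictly differentiable. His proof passes through saddlepoints of the augmented Lagrangian in nearby problems. These results are infinitesimal. They do not say over what range of parameters a multiplier is a correct price, or how large a penalty the saddlepoint requires.

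Qualitatively, the favorable case is the typical one. Spingarn and Rockafellar [14] used Sard's theorem to obtain linear independence, strict complementarity and second-order sufficiency for almost all $(u,v)$, given enough smoothness. Drusvyatskiy, Ioffe and Lewis [6] did the same for semialgebraic composite problems. Quantitative forms of such arguments, however, carry factors exponential in the dimension; see Yomdin [16] and, for randomly perturbed polynomial systems, [8]. Even a one-parameter family of quadratic inequality systems can have exponentially many singular members, as Bolte, Hochart and Pauwels [3] show.

Polynomial bounds are known for special classes, in the smoothed analysis of Spielman and Teng [13], where arbitrary data receive a small random perturbation. Dunagan, Spielman and Teng [7] perturb the matrix, right-hand side and cost of a linear program. They prove that Renegar's condition number is then polynomial with high probability. Beier and Vöcking [1] prove polynomial optimality and feasibility gaps for binary linear programs. The first result rests on convexity, and the second on the separation between binary vectors.

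We prove a polynomial bound for general smooth nonconvex programs, with all of $(u,v,A)$ perturbed as in [7] (Theorem 1). Our condition number differs from Renegar's: it measures the regularity of the global solution and the exactness of the augmented Lagrangian. For inequality constraints the only requirement is that the abstract constraint $x\in D$ be inactive, with a margin. With equality constraints we also assume calmness, which the conclusion in any case implies. Thus the implication in [12] from constraint qualification to calmness can be reversed with high probability and polynomial loss. If the number of inequalities is fixed, $A$ need not be perturbed at all, however many equalities there are (Theorem 2). The consequences for duality and marginal values are drawn in Section 6. All results concern global solutions, and we have not tried to optimize exponents.

The difficulty is that the solution and its active set depend on $A$, and might move so as to cancel the effect of $A$ on the Jacobian. We use the fact that the entry $A_{il}$ acts only through the product $A_{il}x_l$. A change of $(A_{il},u_i,v_l)$ that nearly preserves $x_l$ and $u_i+A_{il}x_l$ therefore nearly preserves the whole solution, while altering one entry of the Jacobian. If $x_l$ responds to changes in $v_l$, such changes are plentiful enough to exclude degeneracy. If no coordinate responds, the problem behaves locally like a convex one. Both cases rely on a strengthened isolation lemma (Section 4), proved by adapting an injection of Ta-Shma [15]. Sard's theorem is not used.

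## 2. Calmness and the condition number

Unless stated otherwise, the entries of $\omega$ are independent and uniform on $[-\sigma,\sigma]$. Throughout, $N\ge10$ is a number such that:

- $1\le m,n\le N$ and $1/N\le\sigma\le1$;
- $D$ is a nonempty compact subset of a closed ball $D_0$ about the origin, of radius at most $N$;
- each $f_i$ is of class $\mathscr C^3$ near $D_0$, and its derivatives of orders one to three have norm at most $N$ on $D_0$.

Any larger number serves equally well as $N$.

The letter $c$ denotes positive absolute constants. The letter $C$ denotes quantities of the form $N^c$, which may change between occurrences. They never depend on the auxiliary parameters $h,\epsilon,\theta,M$ introduced later. Such a parameter is called *small* or *large* if it is at most $N^{-c}$ or at least $N^c$, respectively, for a sufficiently large $c$. The sets whose measure we take are Borel sets or projections of Borel sets.

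Write $g=(g_1,\dots,g_m)$ and $S=\mathbb R_-^s\times\{0\}^{m-s}$, so that the explicit constraints read $g(x)\in S$. The coordinate vectors are $e_i$. When only $u$ varies, we write $p(u)$.

We call $(\mathrm P_\omega)$ *$N$-interior* if it is feasible and $D$ contains the ball of radius $1/N$ about each optimal solution. This is automatic when the explicit constraints confine $x$. For example, suppose that $f_1(x)=|x|^2-1$ defines an inequality, that $\sigma\le n^{-1/2}$, and that $D$ is the ball of radius $3$. Then every feasible problem in the family is $N$-interior.

Quantifying Clarke's notion [5], we call $(\mathrm P_\omega)$ *$Y$-calm* if it is feasible and

$$p(u')\ge p(u)-Y|u'-u|\qquad\text{for all }u'\in\mathbb R^m. \tag{2.1}$$

To define the condition number, consider an optimal solution $x$ with active set $I=\{i\mid g_i(x)=0\}$, and a vector $y$ supported on $I$ such that $\nabla f(x)+\sum_iy_i\nabla g_i(x)=0$. For $K\ge1$ we ask that $|y|\le K$ and that

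$$\Big|\sum_{i\in I}\lambda_i\nabla g_i(x)\Big|\ge|\lambda|/K\qquad\text{for all }\lambda\in\mathbb R^I, \tag{2.2}$$

$$y_i-g_i(x)\ge1/K\qquad\text{for }i=1,\dots,s, \tag{2.3}$$

$$f(x')\ge p(u)+y\cdot d-K|d|^2+|x'-x|^2/K \tag{2.4}$$

for all $d\in\mathbb R^m$ and $x'\in D$ with $g(x')+d\in S$. The *condition number* $\kappa(\omega)$ is the infimum of the numbers $K$ for which such $x$ and $y$ exist.

Conditions (2.2) and (2.3) quantify linear independence and strict complementarity. Condition (2.4) is global. It gives uniqueness of $x$ and quadratic growth, and it makes $y$ a proximal subgradient of $p$. Since $f$ varies by at most $C$ on $D$, it also shows that a problem with $\kappa<K$ is $(2K+C)$-calm. Calmness is therefore necessary for good conditioning.

For inequalities, calmness holds for almost every right-hand side at which the problem is feasible [5]. We need a quantitative form of this fact.

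**Proposition 1.** *If $s=m$, the probability that $(\mathrm P_\omega)$ is feasible but not $Y$-calm is at most $C/Y$.*

**Proof.** Fix $(v,A)$ and put $\mathbf 1=(1,\dots,1)$. On any line $u^0+\tau\mathbf 1$, the function $\pi(\tau)=p(u^0+\tau\mathbf 1)$ is nondecreasing, and its finite values lie in an interval of length $C$. Also $p(u')\ge p(u-|u'-u|\mathbf 1)$. Hence at each $\tau$ where the problem is feasible but not $Y$-calm, there is $b>0$ with $\pi(\tau)-\pi(\tau-b)>Yb$.

A disjoint family of the intervals $[\tau-b,\tau+b]$ has total length at most $2C/Y$. By Vitali's covering lemma, these values of $\tau$ form a set of measure at most $10C/Y$. Integrate over $u^0$ in the $m$ lower faces of $[-\sigma,\sigma]^m$. ∎

We shall use calmness through exact penalization (cf. [4]). Put

$$\phi(x)=f(x)+2N\operatorname{dist}(g(x),S),\qquad E(x)=\phi(x)-\min_D\phi .$$

If the problem is $N$-calm, then (2.1) gives $\phi\ge p+N\operatorname{dist}(g,S)$ on $D$. Thus $\min_D\phi=p$, and the minimizers of $\phi$ are exactly the optimal solutions.

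Suppose a second $N$-calm problem differs from the first only in having $u'$ in place of $u$. The two penalty functions differ by at most $2N|u'-u|$. So any solution $x'$ of the second problem satisfies

$$E(x')\le4N|u'-u|. \tag{2.5}$$

## 3. Polynomial estimates

We state the two main results here, together with their immediate corollaries. The theorems are proved in Section 5.

**Theorem 1.** *There is an absolute constant $c$ such that, under the assumptions of Section 2,*

$$\operatorname{Prob}\big\{(\mathrm P_\omega)\text{ is $N$-interior and $N$-calm, and }\kappa(\omega)>N^c\big\}\le1/N .$$

**Theorem 2.** *Under the same assumptions, let only $(u,v)$ be random, with $A=0$. There is an absolute constant $c$ such that*

$$\operatorname{Prob}\big\{(\mathrm P_\omega)\text{ is $N$-interior and $N$-calm, and }\kappa(\omega)>N^{c^{s+1}}\big\}\le1/N .$$

A failure probability $\delta$ is obtained by replacing $N$ with $N/\delta$. Theorem 2 gives a polynomial bound only for fixed $s$.

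**Corollary 1.** *Suppose that all constraints are inequalities and that all of $(u,v,A)$ is random. Then, with no calmness hypothesis,*

$$\operatorname{Prob}\big\{(\mathrm P_\omega)\text{ is $N$-interior and }\kappa(\omega)>(N/\delta)^c\big\}\le\delta\qquad(0<\delta\le1).$$

*In particular, the integral of $\log\kappa$ over the event that the problem is $N$-interior is at most $c\log N$.*

**Proof.** By Proposition 1 there is $N'$, with $2N/\delta\le N'\le C/\delta$, such that a feasible problem that is not $N'$-calm occurs with probability at most $\delta/2$. Apply Theorem 1 with $N'$ in place of $N$. The last assertion follows by integrating the tail bound. ∎

**Corollary 2.** *Theorems 1 and 2 and Corollary 1 remain true, with other absolute constants, if the random entries are independent normal variables with mean $0$ and variance $\sigma^2$.*

**Proof.** Add to each random entry an independent variable uniform on $[-N^{-6},N^{-6}]$. There are at most $3N^2$ entries, and translation by a vector $z$ changes the normal law by at most $|z|/\sigma$ in total variation. So the law changes by at most $2N^{-4}$.

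Except with probability $3N^{-4}$, the normal entries are at most $N^3$ in absolute value. Condition on them and absorb them into the functions $f_i$. The uniform case then applies with $N$ replaced by a fixed power of $N$. For Corollary 1, first replace $N$ by $N/\delta$. ∎

## 4. Isolation relative to a convex function

The isolation lemma of Mulmuley, Vazirani and Vazirani [10] says that random linear costs usually single out one minimizer in a family of sets. We need a quantitative statement in which the manner of growth away from the minimizer can be prescribed. For a differentiable convex function $\psi$, let

$$\beta_\psi(x',x)=\psi(x')-\psi(x)-\nabla\psi(x)\cdot(x'-x)\ge0$$

be its Bregman divergence.

**Proposition 2.** *Let $\varphi$ be continuous on $D$. Let $\psi$ be convex and of class $\mathscr C^1$ on $D_0$, with $|\nabla\psi|\le b<\sigma$. If $v$ is uniform on $[-\sigma,\sigma]^n$, then with probability at least $1-nb/\sigma$ there is $x\in D$ such that*

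$$\varphi(x')-\varphi(x)+v\cdot(x'-x)\ge\beta_\psi(x',x)\qquad\text{for all }x'\in D. \tag{4.1}$$

**Proof.** Suppose first that $D$ is finite. We follow the idea of Ta-Shma [15], translating the cost by a vector that depends on the minimizer. For $x\in D$, let $W_x$ be the set of $w\in[-\sigma+b,\sigma-b]^n$ for which $x$ is the unique minimizer over $D$ of $x'\mapsto\varphi(x')-\psi(x')+w\cdot x'$. These sets partition the smaller cube up to a null set.

If $w\in W_x$ and $v=w-\nabla\psi(x)$, then (4.1) holds, strictly for $x'\ne x$. Since $\beta_\psi\ge0$, the point $x$ is then the unique minimizer of $x'\mapsto\varphi(x')+v\cdot x'$. The translates $W_x-\nabla\psi(x)$ are therefore disjoint. They lie in $[-\sigma,\sigma]^n$ and occupy a fraction $(1-b/\sigma)^n\ge1-nb/\sigma$ of it.

In general, take increasing finite subsets of $D$ with dense union. With probability at least $1-nb/\sigma$, the conclusion holds for infinitely many of them. Any cluster point of the corresponding points $x$ satisfies (4.1), by continuity. ∎

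No bound on the curvature of $\psi$ enters Proposition 2. We shall exploit this by taking functions that bend sharply where the problem degenerates.

**Proposition 3.** *Let $L\ge N$. Let $\Psi$ be a convex $\mathscr C^1$ function on a Euclidean space, with $|\nabla\Psi|\le L$. Let $G$ map $D_0$ into that space, with first and second derivatives bounded by $L$. The map $G$ may depend continuously on $(u,A)$, but not on $v$. Then, except with probability $N^{-2}$, the function $\phi$ has a unique minimizer $x$ on $D$, and*

$$|x'-x|^2+\beta_\Psi(G(x'),G(x))\le L^8E(x')\qquad\text{for all }x'\in D. \tag{4.2}$$

**Proof.** Fix $(u,A)$ and put $\psi(x)=\Psi(G(x))+2L^2|x|^2$. With $\xi=x'-x$,

$$\beta_\psi(x',x)=\beta_\Psi(G(x'),G(x))+\nabla\Psi(G(x))\cdot\big[G(x')-G(x)-\nabla G(x)\xi\big]+2L^2|\xi|^2 .$$

The middle term is at least $-L^2|\xi|^2/2$. Hence $\psi$ is convex, and $\beta_\psi$ dominates the left side of (4.2). Moreover $|\nabla\psi|\le5L^3$. Apply Proposition 2 to $L^{-8}\psi$ and $\varphi(x)=\phi(x)-v\cdot x$. ∎

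Take $G=g$ and $\Psi(z)=\sum_j(h^2+z_j^2)^{1/2}$, where $h>0$. Then $L=C$ is independent of $h$. The $j$th summand has second derivative at least $5^{-3/2}/h$ on $[-2h,2h]$. So when $|z_j|\le h$, its Bregman divergence is at least

$$\tfrac1{23}\min\{|z_j'-z_j|,\ |z_j'-z_j|^2/h\}.$$

Put $J(h)=\{j\mid|g_j(x)|\le h\}$. We conclude that, except with probability $N^{-2}$, every $x'\in D$ satisfies

$$|x'-x|^2\le CE(x'), \tag{4.3}$$

$$|g_j(x')-g_j(x)|\le C\big(E(x')+\sqrt{hE(x')}\big)\qquad\text{for }j\in J(h). \tag{4.4}$$

The right side of (4.4) is at most $C(E(x')+h)$. A problem that is $N$-interior and $N$-calm and satisfies (4.3) and (4.4) will be called *isolated at scale $h$*. The point $x$ is then its unique solution.

Let $B=\nabla g(x)$ be the Jacobian at that solution. We call row $i$ *$\epsilon$-dependent* if there is a vector $\lambda$ supported on $J(\epsilon)$ with

$$\lambda_i=|\lambda|_\infty=1,\qquad|B^T\lambda|\le\epsilon. \tag{4.5}$$

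The next result reduces both theorems to excluding such rows.

**Proposition 4.** *Let $\epsilon$ be small. If the problem is isolated at scale $\epsilon^5$ and no row is $\epsilon$-dependent, then $\kappa\le\epsilon^{-c}$.*

**Proof.** Put $J=J(\epsilon)$. For $\lambda$ supported on $J$ we have $|B^T\lambda|\ge\epsilon|\lambda|_\infty$. This gives (2.2), and shows that $B_J$ has a right inverse of norm at most $C/\epsilon$. The classical multiplier rule provides a multiplier $y$ supported on the active set $I\subset J$, with $|y|\le C/\epsilon$.

To prove (2.3), let $i\le s$ belong to $J(\epsilon^5)$. Choose $\xi$ with $B_J\xi=-\epsilon^4e_i$ and $|\xi|\le C\epsilon^3$. The point $x+\xi$ lies in $D$ and satisfies the constraints outside $J$. Up to errors of at most $C\epsilon^6$, passing from $x$ to $x+\xi$ changes $g_J$ by $-\epsilon^4e_i$ and changes $f$ by $\epsilon^4y_i$. Thus $E(x+\xi)\le\epsilon^4y_i+C\epsilon^6$, and (4.4) gives

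$$\epsilon^4/2\le C(\epsilon^4y_i+\epsilon^5).$$

It follows that $y_i\ge1/C$, and in particular that $i\in I$. So every active inequality has multiplier at least $1/C$, and every inactive one has $g_i(x)<-\epsilon^5$.

It remains to prove (2.4). Let $C'$ denote powers of $1/\epsilon$ with absolute exponents. Let $x'\in D$ satisfy $g(x')=-d-t$ with $-t\in S$, and put $\xi=x'-x$. By the arithmetic-geometric mean inequality, it suffices to show that

$$f(x')\ge p+y\cdot d+|\xi|^2/C-C'|d|\,|\xi| . \tag{4.6}$$

Let $\ell=f+y\cdot g$. Let $R$ be a right inverse of $B_I$ of norm at most $C'$, and put $\hat x=x'-Rg_I(x')$. Then

$$|\hat x-x'|\le C'|g_I(x')|\le C'|\xi| .$$

Suppose first that $|\xi|\le\epsilon^{c}$ with $c$ sufficiently large. Then $\hat x$ lies in $D$ and satisfies the constraints outside $I$. Because $B_IR$ is the identity and $\nabla\ell(x)=0$, each of

$$|g_I(\hat x)|,\qquad|\ell(\hat x)-\ell(x')|,\qquad\big||\hat x-x|^2-|\xi|^2\big|$$

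is at most $C'|\xi|\,|g_I(x')|$. Also $E(\hat x)\le\ell(\hat x)-p+C'|g_I(\hat x)|$. Applying (4.3) at $\hat x$, we obtain

$$\ell(x')\ge p+|\xi|^2/C-C'|\xi|\,(|d|+|t_I|).$$

Now $f(x')=\ell(x')+y\cdot d+y\cdot t$, and $y\cdot t\ge|t_I|/C$. This last term absorbs $C'|\xi|\,|t_I|$, and (4.6) follows.

If instead $|\xi|>\epsilon^c$, use $f(x')\ge p+E(x')-2N|d|$. Together with (4.3) and the bound on $|y|$, this gives (4.6) with a larger $C'$. ∎

## 5. The main arguments

For Theorem 1, let $M$ be large and put

$$h=M^{-5},\qquad r=M^{-12},\qquad\epsilon=M^{-30}.$$

Call a problem *good* if it is isolated at the three scales $h$, $\epsilon$ and $\epsilon^5$.

A good problem with solution $x$ is *soft in coordinate $l$* if, for some $\tau$ with $0<|\tau|\le r$, some minimizer $x^*$ of $x'\mapsto\phi(x')+\tau x'_l$ over $D$ satisfies

$$|x_l^*-x_l|>|\tau|/M. \tag{5.1}$$

It is *stiff* if it is soft in no coordinate. The randomness of $A$ is needed only in the soft case.

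**Proposition 5.** *For each $i$ and $l$, the probability that the problem is good, is soft in coordinate $l$, and has row $i$ $\epsilon$-dependent is at most $C/M$.*

**Proof.** We first extract from softness a direction that is nearly tangent to all nearly active constraints. Let $\tau$ and $x^*$ be as in (5.1), and put $\xi=x^*-x$. By minimality,

$$E(x^*)\le|\tau|\,|\xi_l|\le\min\{r|\xi_l|,\ M\xi_l^2\}.$$

Hence (4.3) gives $|\xi|\le\rho$, where $\rho=Cr$ is fixed from now on. It also gives $|\xi|^2\le CM\xi_l^2$. By Taylor's formula, (4.3) and (4.4),

$$|\nabla g_j(x)\cdot\xi|\le C\big(r+\sqrt{hM}\big)|\xi_l|\qquad\text{for }j\in J(h).$$

The vector $\eta=\xi/\xi_l$ therefore satisfies

$$\eta_l=1,\qquad|\eta|\le CM,\qquad|\nabla g_j(x)\cdot\eta|\le CM^{-2}\quad\text{for }j\in J(h). \tag{5.2}$$

Now fix all entries of $\omega$ except $a=A_{il}$, $u_i$ and $v_l$. Let $\mathscr B\subset[-\sigma,\sigma]^3$ be the corresponding section of the event in question. Let $T$ be the set of triples $(a,u_i,\zeta)$ for which there is $v_l$ such that $(a,u_i,v_l)\in\mathscr B$ and the solution of that problem has $|x_l-\zeta|\le\rho$. We claim that

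$$\operatorname{vol}\mathscr B\le10M\operatorname{vol}T. \tag{5.3}$$

To see this, fix $(a,u_i)$. To each $v_l$ in the section of $\mathscr B$ attach two intervals: the interval $[v_l-|\tau|,v_l+|\tau|]$, and the interval with endpoints $x_l$ and $x_l^*$. The second has length greater than $|\tau|/M$ and lies in the section of $T$.

By Vitali's lemma, there is a disjoint family of intervals of the first kind whose total length is at least one fifth of the measure of the section of $\mathscr B$. The $l$th coordinate of a minimizer of $\phi$ is nonincreasing in $v_l$. So the corresponding intervals of the second kind have disjoint interiors. Summing their lengths and integrating over $(a,u_i)$ proves (5.3).

To estimate $\operatorname{vol}T$, make the volume-preserving substitution $w=u_i+a\zeta$. On $T$, both $|w|$ and $|\zeta|$ are at most $C$. Fix $(w,\zeta)$, and suppose that two values $a$ and $a'$ both give points of $T$. They come from two problems in $\mathscr B$, whose solutions $x$ and $x'$ have $l$th coordinates within $\rho$ of $\zeta$. Mark the functions of the second problem with primes. At any point $z$,

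$$g'(z)-g(z)=(a'-a)(z_l-\zeta)e_i,\qquad f'(z)-f(z)=(v_l'-v_l)(z_l-\zeta)+\text{const}. \tag{5.4}$$

Consequently $\phi'-\phi$ is constant to within $C\rho$ on the slab $|z_l-\zeta|\le\rho$. This slab contains the minimizers of both functions. It follows that $E(x')\le C\rho$, and then from (4.3) that

$$|x'-x|\le C\sqrt r=CM^{-6}. \tag{5.5}$$

Take $\lambda$ as in (4.5) for the first problem, and $\eta$ as in (5.2) for the second. For $j$ in the support of $\lambda$, (5.4) and (5.5) give $|g_j'(x')|\le\epsilon+CM^{-6}\le h$. With $B'=\nabla g'(x')$ we therefore have

$$|\lambda^TB'\eta|\le CM^{-2},\qquad|\lambda^TB\eta|\le CM\epsilon .$$

By (5.4) and (5.5) again, $B'-B$ differs from $(a'-a)e_ie_l^T$ by at most $CM^{-6}$. Since $\lambda_i=\eta_l=1$, we conclude that $|a'-a|\le CM^{-2}$.

Every section of $T$ at fixed $(w,\zeta)$ thus has length at most $CM^{-2}$, so $\operatorname{vol}T\le CM^{-2}$. The proposition follows from (5.3) and $\sigma\ge1/N$. ∎

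**Proposition 6.** *For each $i$, the probability that the problem is good and stiff and has row $i$ $\epsilon$-dependent is at most $C/M$.*

**Proof.** For $x'\in D$ and $|\tau|\le r$, stiffness gives

$$E(x')+\tau(x_l'-x_l)\ge-\tau^2/M .$$

If $E(x')\le M^{-27}$, then (4.3) allows the choice $\tau=-M(x_l'-x_l)/2$. Making this choice for each $l$, we get

$$|x'-x|^2\le CE(x')/M\qquad\text{whenever }E(x')\le M^{-27}. \tag{5.6}$$

The extra factor $1/M$ will make all second-order terms negligible.

Fix all entries of $\omega$ except $u_i$. Suppose the event occurs at three values $u_i-\tau_-$, $u_i$ and $u_i+\tau_+$, where

$$M^{-29}\le\tau_\pm\le M^{-28}.$$

Let $x^-,x,x^+$ be the solutions and $p_-,p,p_+$ the optimal values. The symbols $g$, $E$, $J$ and $\lambda$ refer to the middle problem. We claim that

$$\frac{p_+-p}{\tau_+}-\frac{p-p_-}{\tau_-}\ge\frac1C. \tag{5.7}$$

By (2.5) and (5.6), $|x^\pm-x|^2\le C\tau_\pm/M$. Write

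$$g(x^\pm)=\mp\tau_\pm e_i-t^\pm,\qquad-t^\pm\in S .$$

Taylor's formula and (4.5) give $|\lambda\cdot g(x^+)|\le C\tau_+/M$, because $\epsilon\le\tau_+/M$. As $\lambda_i=1$, it follows that $|\lambda\cdot t^+|\ge\tau_+/2$. Hence some $j\in J(\epsilon)$ has $t_j^+\ge\tau_+/(2m)$.

Put

$$\alpha_\pm=\frac{\tau_\mp}{\tau_++\tau_-},\qquad H=\alpha_+\tau_+=\alpha_-\tau_-,\qquad\bar x=\alpha_+x^++\alpha_-x^- .$$

Then $\epsilon\le2H/M$, and $\bar x\in D$ because the middle problem is $N$-interior. Expanding about $x$, we find that $f(\bar x)$ and $g(\bar x)$ differ by at most $CH/M$ from

$$\alpha_+p_++\alpha_-p_-\qquad\text{and}\qquad-\alpha_+t^+-\alpha_-t^-$$

respectively. The latter vector lies in $S$, so

$$E(\bar x)\le\alpha_+p_++\alpha_-p_--p+CH/M .$$

Its $j$th component is at most $-H/(2m)$, so $|g_j(\bar x)-g_j(x)|\ge H/(4m)$. By (4.4) at scale $\epsilon$, this forces $E(\bar x)\ge H/C$. Comparing the two bounds and dividing by $H$ proves (5.7).

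Now consider an interval of length $M^{-28}$ on the $u_i$-axis. Among its points at which the event occurs, take a maximal set with mutual distances at least $M^{-29}$. The chord slopes of $p$ between consecutive points lie in $[-N,N]$, by calmness at both ends. By (5.7) they increase by at least $1/C$ at each step. The set therefore has at most $C$ points, and the event occupies measure at most $CM^{-29}$ in the interval. Cover $[-\sigma,\sigma]$ by such intervals. ∎

**Proof of Theorem 1.** The probability that the problem is $N$-interior and $N$-calm but not good is at most $3N^{-2}$. By Propositions 5 and 6, summed over $i$ and $l$, the probability that it is good and has an $\epsilon$-dependent row is at most $C/M$. Take $M$ to be a sufficiently large fixed power of $N$. The two probabilities then total at most $1/N$. In all remaining cases Proposition 4 gives $\kappa\le\epsilon^{-c}$, which is a fixed power of $N$. ∎

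**Remark.** The proof of Theorem 1 uses only first and second derivatives of the data.

When $A$ is not random, we control the Jacobian by applying Proposition 3 to a smoothed nuclear norm of it. The following estimate shows that such a norm has large curvature near singular matrices.

**Proposition 7.** *For every $\theta>0$ there is a smooth convex function $\Psi$ on $\mathbb R^{m\times n}$, with $|\nabla\Psi|\le C$, such that*

$$(\lambda^T\Delta\xi)^2\le\frac{\Psi''(Q)[\Delta,\Delta]}{\theta}\Big(\theta^2|\lambda|^2|\xi|^2+|Q^T\lambda|^2|\xi|^2+|\lambda|^2|Q\xi|^2\Big) \tag{5.8}$$

*for all matrices $Q,\Delta$ and vectors $\lambda,\xi$.*

**Proof.** Put

$$\hat Q=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix},\qquad\gamma(\mu)=\int_0^\mu\arctan(t/\theta)\,dt,\qquad\Psi(Q)=\operatorname{tr}\gamma(\hat Q).$$

The gradient bound follows from $|\gamma'|\le\pi/2$. Work in an orthonormal eigenbasis of $\hat Q$, with eigenvalues $\mu_j$. The Daleckii–Krein formula [2, Theorem V.3.3], applied to $\gamma'$, gives

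$$\Psi''(Q)[\Delta,\Delta]=\sum_{j,k}w_{jk}\hat\Delta_{jk}^2,$$

where $w_{jk}$ is the divided difference of $\gamma'$ at $\mu_j$ and $\mu_k$. Since $\gamma''(\mu)=\theta/(\theta^2+\mu^2)$, the mean value theorem gives $w_{jk}\ge\theta/(\theta^2+\mu_j^2+\mu_k^2)$. In particular $\Psi$ is convex.

Let $(a_j)$ and $(b_k)$ be the coordinates of $(\lambda,0)$ and $(0,\xi)$ in this basis. By the Cauchy–Schwarz inequality,

$$(\lambda^T\Delta\xi)^2=\Big(\sum_{j,k}a_jb_k\hat\Delta_{jk}\Big)^2\le\Psi''(Q)[\Delta,\Delta]\sum_{j,k}\frac{a_j^2b_k^2}{w_{jk}} .$$

Inserting the bound on $w_{jk}$ yields (5.8). ∎

**Proof of Theorem 2.** Let $\theta$ be small, and now put $\epsilon=\theta^2$. We first treat problems whose solution satisfies

$$|g_j(x)|\notin(\epsilon^5,1/N)\qquad\text{for all }j. \tag{5.9}$$

Fix a smooth function $\chi$ equal to $1$ on $[-\frac13,\frac13]$ and to $0$ outside $[-\frac23,\frac23]$. Let $G(z)$ be the matrix with rows $\chi(Ng_j(z))\nabla g_j(z)$. Its first and second derivatives are bounded by $C$. Except with probability $2N^{-2}$, a problem that is $N$-interior and $N$-calm is isolated at scale $\epsilon^5$ and satisfies (4.2) for this $G$ and the function $\Psi$ of Proposition 7.

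Consider the event that all these properties hold, together with (5.9), and that row $i$ is $\epsilon$-dependent. Suppose it occurs at $(u,v)$ and at $(u+\tau e_i,v)$, where $|\tau|\le\theta^2$. Let the solutions be $x$ and $x'=x+\xi$, and let all other symbols refer to the first problem. By (2.5) and (4.2),

$$|\xi|\le C\theta,\qquad\beta_\Psi(G(x'),G(x))\le C\theta^2. \tag{5.10}$$

By (5.9), the set $J=J(\epsilon)$ is the same for both problems, and

$$|g_J(x')-g_J(x)+\tau e_i|\le C\epsilon^5. \tag{5.11}$$

At both $x$ and $x'$, the cutoff factor is $1$ for rows in $J$ and $0$ for the other rows.

Put $Q=G(x)$ and $\Delta=G(x')-G(x)$. Then $|\Delta|\le C\theta$ and $|Q^T\lambda|\le\theta^2$. Also $|Q\xi|\le C\theta^2$, by (5.11) and Taylor's formula. For $0\le t\le1$, inequality (5.8) at $Q+t\Delta$ now gives

$$(\lambda^T\Delta\xi)^2\le C\theta^3\,\Psi''(Q+t\Delta)[\Delta,\Delta].$$

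Multiply by $1-t$, integrate, and use (5.10). The result is $|\lambda^T\Delta\xi|\le C\theta^{5/2}$. On the other hand, the trapezoidal rule gives

$$\big|\lambda\cdot(g(x')-g(x))-\lambda^TQ\xi-\tfrac12\lambda^T\Delta\xi\big|\le C\theta^3 .$$

With (5.11) and $\lambda_i=1$, these estimates imply $|\tau|\le C\theta^{5/2}$.

The event therefore meets each segment of length $\theta^2$ parallel to the $u_i$-axis in a set of diameter at most $C\theta^{5/2}$. Its probability is at most $C\sqrt\theta$. Sum over $i$, take $1/\theta$ to be a sufficiently large fixed power of $N$, and apply Proposition 4. We obtain an absolute constant $c_0\ge2$ with the following property. Except with probability $1/N$, if the problem is $N$-interior and $N$-calm and has a solution with no $|g_j(x)|$ in $(N^{-c_0},N^{-1})$, then $\kappa\le N^{c_0}$.

Apply this with $N$ replaced by $N_k=N^{2c_0^k}$, for $k=0,\dots,s$. The exceptional probabilities total less than $1/N$. At most $s$ of the numbers $|g_j(x)|$ are nonzero, so one of the $s+1$ disjoint intervals $(1/N_{k+1},1/N_k)$ contains none of them. Hence $\kappa\le N_{s+1}$. ∎

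## 6. Application to duality and marginal values

The quadratic augmented Lagrangian of [11, 12], with penalty parameter $\rho>0$, can be written as

$$\mathscr L_\rho(x',y')=\min\Big\{f(x')-y'\cdot d+\frac\rho2|d|^2\ \Big|\ g(x')+d\in S\Big\},\qquad x'\in D,\ y'\in\mathbb R^m .$$

Once $\kappa$ is bounded, the conclusions below follow by classical arguments (cf. [9, 11]). The role of Section 3 is to supply the hypothesis with $K$ polynomial.

**Theorem 3.** *Let $(\mathrm P_\omega)$ be $N$-interior with $\kappa(\omega)<K$, where $K\ge N$. Let $x$, $y$ and $I$ be its solution, multiplier and active set. There is $L=K^c$ with the following properties.*

(i) *The pair $(x,y)$ is a global saddlepoint of $\mathscr L_\rho$ for every $\rho\ge2K$.*

(ii) *For $|\omega'-\omega|<1/L$, problem $(\mathrm P_{\omega'})$ has a unique solution $x(\omega')$ and a unique multiplier $y(\omega')$, and its active set is $I$. On this ball both maps are $L$-Lipschitzian, and $p$ is of class $\mathscr C^2$ with*

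$$\nabla_up=y(\omega'),\qquad\nabla_vp=x(\omega'),\qquad\nabla_Ap=y(\omega')x(\omega')^T .$$

(iii) *Suppose $x^0\in D$ satisfies $f(x^0)\le p(\omega)+1/L$ and $\operatorname{dist}(g(x^0),S)\le1/L$. Then $I=\{i\mid|g_i(x^0)|<1/(2K)\}$. Moreover, Newton's method for the system*

$$\nabla f(z)+\nabla g_I(z)^T\mu=0,\qquad g_I(z)=0, \tag{6.1}$$

*started at $x^0$ and the least-squares multiplier there, is within $2^{-2^k}$ of $(x,y_I)$ after $k$ steps.*

**Proof.** By (2.4), $\mathscr L_\rho(x',y)\ge p$ for all $x'\in D$. Taking $d=0$ gives $\mathscr L_\rho(x,y')\le p$ for all $y'$. This proves (i).

In the rest of the proof, $C$ denotes powers of $K$. Apply (2.4) with $d=0$ along curves in the manifold $g_I=0$. It shows that the Hessian of $f+y\cdot g$ at $x$ is at least $2/K$ on the kernel of $\nabla g_I(x)$. Together with (2.2), this bounds by $C$ the inverse of the Jacobian of (6.1) at $(x,y_I)$. That Jacobian is $C$-Lipschitzian nearby.

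Two standard consequences follow. First, Newton's method converges at the stated rate from any point within $1/C$ of $(x,y_I)$. Second, for parameters within $1/C$ of $\omega$, system (6.1) has a $C$-Lipschitzian $\mathscr C^2$ branch of solutions, unique in a ball of radius $1/C$ about $(x,y_I)$. By (2.3), after shrinking the radii, the points of this branch are feasible and have active set $I$.

Let $\delta=|\omega'-\omega|<1/L$. The branch shows that $p(\omega')\le p(\omega)+C\delta$. Thus any solution $x'$ of $(\mathrm P_{\omega'})$ has $f(x')\le p(\omega)+C\delta$ and $\operatorname{dist}(g(x'),S)\le C\delta$. By (2.4), $|x'-x|\le C\sqrt\delta$.

For $L$ a large enough power of $K$, the active set at $x'$ is therefore contained in $I$. By (2.2), $x'$ has a unique multiplier, which lies within $C\sqrt\delta$ of $y$. By (2.3), every constraint in $I$ is then active at $x'$. Hence $x'$ and its multiplier lie on the branch. Differentiating the Lagrangian along the branch gives the formulas in (ii).

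For (iii), inequality (2.4) gives $|x^0-x|\le C/\sqrt L$. Then (2.3) identifies $I$, and (2.2) places the least-squares multiplier within $C/\sqrt L$ of $y_I$. ∎

Thus, under the hypotheses of Corollary 1 and outside its exceptional event, the multiplier estimate of [12] for the subgradients of $p$ is an equality throughout a ball of inverse polynomial radius. A polynomial penalty closes the duality gap. Finding an approximate global solution may still be hard, but inverse polynomial accuracy is all that is required of it: any further accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ Newton steps.
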